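# High-Probability Mean Estimation Under Heterogeneous Local Differential Privacy at Every Privacy Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the smallest $\ell_2$ error with which a non-interactive locally private protocol can estimate the mean of a distribution on the Euclidean ball with probability $1-\beta$. The result covers every dimension, every $\beta\le 1/4$, and every profile of individual privacy levels $\varepsilon_i\in(0,\infty]$. The earlier bounds of Aliakbarpour, Fallah, Roy and Stevens require $\varepsilon_i\le1$ for all users, and they match only in part of that range. Without this restriction the answer takes a different form. The costs of dimension and confidence no longer add, and the best weighted average can lose a factor of order $\sqrt d$ in squared error. Our estimator is nonlinear: it confines the mean to a neighborhood of an affine subspace of dimension about $\log(1/\beta)$ and then estimates the remaining coordinates. The matching lower bound hides a rare mixture component from the most informative users.

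## 1 Introduction

Local differential privacy (LDP) lets a server learn about a population from reports that users randomize on their own devices [KLNRS11]. Users need not agree on how much protection they want. One population may contain people who demand strong privacy, people who accept a large budget, and volunteers who publish their data. The server, for its part, often needs an estimate that fails only with a very small probability $\beta$.

Aliakbarpour, Fallah, Roy and Stevens [AFRS26] studied these two requirements together. Put $L=\log(1/\beta)$ and $S=\sum_i\varepsilon_i^2$. For the unit ball in $\mathbb R^d$, assuming that every $\varepsilon_i\le1$, they placed the optimal squared error between constant multiples of

$$
\min\Big\{1,\ \frac{d+L}{S},\ \frac LS+\frac1{\sqrt S}\Big\}
\qquad\text{and}\qquad
\min\Big\{1,\ \frac{d+L}{S}\Big\}. \tag{1}
$$

Their upper bound is attained by a weighted average of the reports. For general budgets, define

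$$
a_i=\min\{\varepsilon_i^2,\varepsilon_i,d\},\qquad b_i=\min\{\varepsilon_i^2,1\},\qquad B=\sum_i b_i .
$$

The known rates in expectation [BDFKR18, DR19] suggest the answer $d/\sum_i a_i+L/B$, attained by retuning the weights. Both parts of this guess are wrong.

1. *Dimension and confidence interact.* A few users with large budgets may hold most of the information about the mean. With probability greater than $\beta$, all of them can miss a rare part of the distribution. The other users must then locate that part in $d$ dimensions.

2. *One weight per user is not enough.* Accuracy in all $d$ directions calls for weights proportional to $a_i$. High confidence in the directions of large variance calls for weights proportional to $b_i$. These weights coincide when all $\varepsilon_i\le1$. In general they do not, and the directions of large variance are unknown.

This paper resolves both difficulties and finds the optimal error for every budget profile.

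### 1.1 Problem Formulation

**Definition 1 (LDP).** A channel $Q$ is $\varepsilon$-LDP if $Q(E\mid x)\le e^\varepsilon Q(E\mid x')$ for all inputs $x,x'$ and all measurable sets $E$. The value $\varepsilon=\infty$ imposes no constraint.

There are $n$ users with i.i.d. samples $X_1,\dots,X_n$ from an unknown distribution $P$ on the ball $\mathbb B^d(r)$. The target is $\theta(P)=\mathbb E X_1$. The budgets $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)\in(0,\infty]^n$ are fixed and known.

As in [AFRS26], protocols are non-interactive. User $i$ applies an $\varepsilon_i$-LDP channel to $X_i$, independently of the other users, and the server computes $\hat\theta$ from the outputs. We also allow the channels to depend on a shared random seed that is independent of the data. Our algorithm does not use such a seed.

### 1.2 Our Contributions

**The optimal error for arbitrary budgets.** For $p\in[0,1]$ and $x\ge0$, let $\Lambda(p,x)=\log(1+p(e^x-1))$. For $t\in(0,1]$, define

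$$
J(t)=\min_{t\le s\le1}\ \frac ts\sum_{i=1}^n\min\Big\{\frac1L,\ \frac{\Lambda(t/s,\ a_is^2)}{d}\Big\},
\qquad
t_*=\inf\{t\in(0,1]:J(t)\ge1\}, \tag{2}
$$

with $t_*=1$ if the set is empty.

**Theorem (Informal version of Theorems 1 and 2).** *For all $n$, $d$, $\boldsymbol\varepsilon\in(0,\infty]^n$ and $\beta\le1/4$, the best squared error achievable with probability $1-\beta$ is*

$$
\Theta\Big(r^2\min\Big\{1,\ t_*^2+\frac LB\Big\}\Big).
$$

To interpret (2), consider a mixture component of mass $p=t/s$ centered at distance $s$ from the origin. It moves the mean by $t$. An adversary can deal with user $i$ in one of two ways:

- condition on the user missing the component, which spends about $p$ of a log-probability budget $L$;
- let the user leak about $p\Lambda(p,a_is^2)$ of the roughly $d$ nats needed to find the component.

The theorem says that the best such strategy and a two-point argument together account for the whole error, with no logarithmic loss.

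**Explicit rates.** Theorem 3 evaluates the rate in several cases. When all $\varepsilon_i\le1$, the upper bound in (1) is always tight, although the two sides of (1) can differ by a factor of order $\sqrt d$. If $N$ users without a privacy constraint join such a population, the optimal squared error on the unit ball has order

$$
\min\Big\{1,\ \min\Big\{\frac dS,\ \frac1N+\frac{L^2}{N^2}\Big\}+\frac{L}{N+S}\Big\}.
$$

**Separations.** Theorem 4 gives a profile on which the additive guess is too small by a factor of order $\sqrt d$. It gives another on which the estimator of [AFRS26] loses that factor under every choice of weights.

### 1.3 Minimax Quantiles

We measure error by the criterion of Ma, Verchand and Samworth [MVS24], which is also used in [AFRS26].

**Definition 2.** With the outer infimum taken over the protocols of Section 1.1, let

$$
\mathcal M(\beta,\boldsymbol\varepsilon)=\inf\ \sup_P\ \inf\Big\{x\ge0:\Pr\big[\|\hat\theta-\theta(P)\|^2\le x\big]\ge1-\beta\Big\}.
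$$

To prove $\mathcal M\ge x$, it suffices to find, for each protocol, a distribution under which $\|\hat\theta-\theta\|^2\ge x$ has probability greater than $\beta$.

### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean, and $\Pi_H$ is the orthogonal projection onto a subspace $H$. We write $x_+=\max\{x,0\}$, and $[x]_M$ for $x$ clipped to $[-M,M]$. The variables $\xi,\xi'$ are independent standard Gaussians, with density $\gamma$ and upper tail function $\bar\Phi$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

Throughout, $\beta\le1/4$, so $L>1$. By rescaling, we take $r=1$ in all algorithms and proofs.

### 1.5 Related Works

The closest work is [AFRS26]. We use its model, and one step of our estimator is a weighted average with subgaussian noise, as in that paper. Scalar estimation with heterogeneous local budgets was analyzed in expectation in [FMMO24]. More recently, [BZOS26] proved lower bounds on a Bayesian tail risk for scalar means under heterogeneous LDP.

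For a common budget $\varepsilon\le d$, the optimal mean squared error scales as $d/(n\min\{\varepsilon,\varepsilon^2\})$ [DJW18, BDFKR18, DR19]. Asi, Feldman and Talwar [AFT22] showed that averaging PrivUnit reports minimizes mean squared error among unbiased non-interactive protocols with a common budget. Our randomizer is a variant of their Gaussian mechanism PrivUnitG.

Several other ingredients have precedents.

- Intersecting slabs around robust directional estimates is a standard route to high-confidence mean estimation [CG17, LM19]. Lugosi and Mendelson [LM24] use slabs whose widths are estimated from the data.
- Treating a leading eigenspace separately appears in robust estimation [LRV16] and in private learning with public data [ZWB21].
- Lower bounds based on unobserved rare mass appear in [DLLO16].
- The link between hypercontractivity and information contraction goes back to [AG76].

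The new elements here are the rate (2), the tail statistic that attains it from reports of unequal quality, and the matching lower bound.

## 2 Multi-Dimensional Mean Estimation

This section presents the estimator and the two main theorems. Their full proofs are in Appendix B.

### 2.1 Upper Bounds

Each user runs the following randomizer at most twice, spending at most half of their budget each time.

> **Algorithm 1: Local randomizer.**
> **Input:** $x\in\mathbb B^d(1)$ and a level $a\in(0,d]$.
>
> 1. Set $m=\sqrt a/2$ and $q=\min\{\sqrt a,1\}/16$.
> 2. Let $W=x/2$ with probability $q$, and $W=0$ otherwise.
> 3. Independently, draw a standard Gaussian vector $G\in\mathbb R^d$, and a standard Gaussian $\alpha$ conditioned on $\alpha\ge m$.
> 4. Output $U=\alpha W+(I-WW^\top)^{1/2}G$ and its rescaling $Y=2U/(q\,\mathbb E\alpha)$.

The main case is $t:=3t_*<1$ and $M:=d/L>1$. In this case the protocol uses the following parameters. They do not depend on the data, and Lemma 2 shows that they are well defined.

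*Levels and weights.* Let $A$ and $A'$ be the smallest solutions of

$$
t^2\sum_i\min\{a_i,A\}=d,\qquad t^2\sum_i\min\{a_i,A'\}=3d. \tag{3}
$$

Set

$$
\bar a_i=\min\{a_i,A'\},\qquad c_i=t\min\{a_i,A\},\qquad s_0=\sqrt{M/A},\qquad \psi(z)=\min\Big\{\frac{z^2}{s_0^2},\frac{|z|}t\Big\}.
$$

*Scales.* Let $\mathcal S=\{s_0,2s_0,4s_0,\dots\}\cap(0,1]$. For $s\in\mathcal S$, set

$$
g_{is}=\min\{M,\Lambda(t/s,\bar a_is^2)\}\,\mathbf 1\{\bar a_is^2>1\},\qquad
h_{is}=\frac{d\,\psi(s)\,g_{is}}{\sum_jg_{js}},\qquad
\tau_{is}=6s\sqrt{\bar a_i}.
$$

*Tail scores.* With an empty maximum read as zero, set

$$
\chi_i(u)=\max_{s\in\mathcal S}\sqrt{h_{is}}\,\min\Big\{1,\Big(\frac{|u|}{\tau_{is}}-1\Big)_+\Big\},
\qquad
\phi_i=\min\{\chi_i,1\}^2+(\chi_i-1)_+^2 .
$$

*Directions and subspaces.* Let

$$
\mathcal V=\Big\{w/\|w\|:\ w\in\tfrac1{2\sqrt d}\mathbb Z^d,\ \tfrac12\le\|w\|\le\tfrac32\Big\}.
$$

Fix a finite family $\mathcal H$ of $\lceil L\rceil$-dimensional subspaces whose projections form a $t$-net, in operator norm, of all orthogonal projections of that rank.

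> **Algorithm 2: Mean estimation with arbitrary budgets.**
>
> 1. If $9t_*^2+L/B\ge1$, output $0$.
> 2. User $i$ runs Algorithm 1 at level $b_i$ and sends the rescaled output $Y_i'$. Let $\tilde\theta=B^{-1}\sum_ib_iY_i'$. If $L\ge d$, output $\tilde\theta$.
> 3. User $i$ also runs Algorithm 1 at level $\bar a_i$, with fresh randomness, and sends $(U_i,Y_i)$.
> 4. For each $v\in\mathcal V$, the server computes
> $$\ell(v)=\frac td\sum_i\big[c_i\langle v,Y_i\rangle\big]_M,\qquad T(v)=\sum_i\big(\phi_i(\langle v,U_i\rangle)-\mathbb E\phi_i(\xi)\big).$$
> 5. For a large universal constant $C_1$, it forms
> $$K=\Big\{y\in\mathbb B^d(1):\ |\langle v,y\rangle-\ell(v)|\le C_1t\big(1+T(v)_+/d\big)\ \text{ for all }v\in\mathcal V\Big\}.$$
> If $K$ is empty, it outputs $0$.
> 6. It picks $H\in\mathcal H$ minimizing the diameter of $\Pi_{H^\perp}K$, and the point $y_0\in K$ of least norm. It outputs $\hat\theta=\Pi_H\tilde\theta+\Pi_{H^\perp}y_0$.

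Both reports are sent in the same round.

**Theorem 1.** *Let $\boldsymbol\varepsilon\in(0,\infty]^n$ and $\beta\in(0,1/4]$. Algorithm 2 is $\varepsilon_i$-LDP for each user $i$. For every $P$ on $\mathbb B^d(r)$,*

$$
\Pr\Big[\|\hat\theta-\theta(P)\|^2\le Cr^2\min\Big\{1,\ t_*^2+\frac LB\Big\}\Big]\ge1-\beta .
$$

*Proof sketch.* The clipped sum $\ell(v)$ estimates $\langle v,\theta\rangle$ to within $Ct(1+\mathbb E\psi(\langle v,X\rangle))$. This bound depends on tails of $P$ that the heavily weighted users may never observe.

The condition $J(t)\ge3$ says that, at every scale $s\in\mathcal S$, the population has enough capacity to detect those tails. The heights $h_{is}$ divide the detection task among the users. As a result, up to constants, $1+T(v)_+/d$ lies between $1+\mathbb E\psi(\langle v,X\rangle)$ and $1+L\,\mathbb E\langle v,X\rangle^2$.

The first comparison puts $\theta$ in $K$. The second shows that $K$ has width $O(t)$ orthogonally to the top $\lceil L\rceil$ eigenvectors of $\mathbb EXX^\top$. On the remaining $\lceil L\rceil$ dimensions, $\tilde\theta$ has squared error $O(L/B)$. ∎

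### 2.2 Lower Bounds

The hard instance mixes the uniform distribution on a hypercube with a rare component biased toward an unknown vertex. We condition on the most informative users missing this component, and bound the information in every other report by hypercontractivity. A separate two-point instance gives the term $L/B$.

**Theorem 2.** *For all $\boldsymbol\varepsilon\in(0,\infty]^n$ and $\beta\in(0,1/4]$,*

$$
\mathcal M(\beta,\boldsymbol\varepsilon)\ge cr^2\min\Big\{1,\ t_*^2+\frac LB\Big\}.
$$

## 3 Explicit Rates and Separations

We now specialize the characterization, with proofs in Appendix C. A user with $\varepsilon_i=\infty$ is called *public*.

**Theorem 3.** *Let $r=1$ and $\beta\in(0,1/4]$.*

*(a) If all $\varepsilon_i\le1$, then $\mathcal M\asymp\min\{1,(d+L)/\sum_i\varepsilon_i^2\}$.*

*(b) If all users have the same budget $\varepsilon\in(0,\infty]$, then*

$$
\mathcal M\asymp\min\Big\{1,\ \frac d{n\min\{\varepsilon^2,\varepsilon,d\}}+\frac L{n\min\{\varepsilon^2,1\}}\Big\}.
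$$

*(c) Suppose $N\ge1$ users are public, and the others have budgets at most $1$ whose squares sum to $S>0$. Then*

$$
\mathcal M\asymp\min\Big\{1,\ \min\Big\{\frac dS,\ \frac1N+\frac{L^2}{N^2}\Big\}+\frac L{N+S}\Big\}.
$$

The additive guess is therefore correct in cases (a) and (b). Two privacy levels already suffice to break it.

**Theorem 4.** *Let $k$ be a sufficiently large integer, and take $r=1$, $d=k^2$ and $\beta=e^{-k}$.*

*(a) With $k$ public users and $k^2$ users of budget $1$, we have $\mathcal M\asymp1$, whereas $d/\sum_ia_i+L/B\le2/k$.*

*(b) With $k^2$ public users and $k^3$ users of budget $1$, we have $\mathcal M\asymp k^{-2}$. Suppose the public users report their data and the others use the hemisphere randomizer of [DJW18], as in [AFRS26]. There is a distribution $P$ under which every fixed convex combination of these reports has squared error at least $c/k$ with probability greater than $\beta$.*

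## 4 Conclusion

Theorems 1 and 2 determine the minimax quantile of non-interactive mean estimation on the ball for all heterogeneous local budgets. Once some budgets exceed one, the error depends on how well the rest of the population can detect what the least private users miss.

Two questions remain open. The users' computation in Algorithm 2 is simple, but the server searches over exponentially many directions and subspaces, and we do not know whether the same rate is attainable in polynomial time. Our lower bound also uses non-interactivity, so interactive protocols may have a different rate.

## References

[AFRS26] M. Aliakbarpour, A. Fallah, S. Roy, R. Stevens. High-probability bounds for heterogeneous local differential privacy. AISTATS, 2026. arXiv:2510.11895.

[AFT22] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.

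[AG76] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

[BDFKR18] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984.

[BZOS26] R. Bongole, A. Zamani, T. Oechtering, M. Skoglund. Lower bounds for Bayesian CVaR in interactive problems with local differential privacy. arXiv:2610.28153.

[CG17] O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv, 2017.

[DJW18] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[DLLO16] L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.

[DR19] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

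[FMMO24] A. Fallah, A. Makhdoumi, A. Malekian, A. Ozdaglar. Optimal and differentially private data acquisition: central and local mechanisms. *Oper. Res.*, 2024.

[KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[LM19] G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields*, 2019.

[LM24] G. Lugosi, S. Mendelson. Multivariate mean estimation with direction-dependent accuracy. *J. Eur. Math. Soc.*, 2024.

[LRV16] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.

[LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Mas00] P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, 2000.

[MVS24] T. Ma, K. Verchand, R. Samworth. High-probability minimax lower bounds. arXiv, 2024.

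[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[ZWB21] Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: private SGD with gradient subspace identification. ICLR, 2021.

## A Background Results

### A.1 Concentration Inequalities

**Fact 1 (Symmetrization and contraction [LT91]).** Let $Z_i$ be independent random vectors. Let $f_i$ be $\lambda_i$-Lipschitz with $f_i(0)=0$. Then

$$
\mathbb E\sup_{\|v\|\le1}\Big|\sum_i\big(f_i(\langle v,Z_i\rangle)-\mathbb Ef_i(\langle v,Z_i\rangle)\big)\Big|\le4\Big(\sum_i\lambda_i^2\,\mathbb E\|Z_i\|^2\Big)^{1/2}.
$$

**Fact 2 (Talagrand's inequality [Mas00]).** Let $Z_i$ be independent, not necessarily identically distributed. Let $|f_{i,v}|\le M$, with $v$ ranging over a finite set. Put $R=\max_v|\sum_i(f_{i,v}(Z_i)-\mathbb Ef_{i,v}(Z_i))|$ and $\sigma^2=\max_v\sum_i\operatorname{Var}f_{i,v}(Z_i)$. For $x>0$, with probability at least $1-e^{-x}$,

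$$
R\le2\,\mathbb ER+C\sigma\sqrt x+CMx .
$$

**Fact 3 (Maurey–Pisier [Pis86]).** For a Lipschitz function $f$, a standard Gaussian vector $G$ and any real $\lambda$,

$$
\mathbb Ee^{\lambda(f(G)-\mathbb Ef(G))}\le\mathbb Ee^{\pi^2\lambda^2\|\nabla f(G)\|^2/8}.
$$

**Fact 4 (Subgaussian vectors [Ver18]).** Suppose $Z$ has variance proxy $\sigma^2$, meaning that $\mathbb Ee^{\langle u,Z\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. For a fixed subspace $H$, with probability at least $1-e^{-x}$, we have $\|\Pi_HZ\|^2\le C\sigma^2(\dim H+x)$.

### A.2 Lower Bound Techniques

Let $\mu$ be uniform on $\{\pm1\}^d$. For $s\in[0,1]$ and $v\in\{\pm1\}^d$, let $\mu_{s,v}$ be the product distribution on $\{\pm1\}^d$ with mean $sv$. Write $\mathsf T_sf(v)=\mathbb E_{\mu_{s,v}}f$.

**Fact 5 (Hypercontractivity [OD14]).** With norms and variances taken under $\mu$,

$$
\|\mathsf T_sf\|_2\le\|f\|_{1+s^2},\qquad \operatorname{Var}(\mathsf T_sf)\le s^2\operatorname{Var}f .
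$$

### A.3 Properties of the Rate Function

The function $\Lambda$ is nondecreasing in each argument. Convexity of the exponential, $p\le1$ and $\log(1+y)\le y$ give

$$
px\le\Lambda(p,x)\le\min\{x,\ p(e^x-1)\}. \tag{4}
$$

In particular, $\Lambda(p,x)\le2px$ for $x\le1$. The lower bound in (4) and the choice $s=t$ in (2) yield

$$
\sum_i\min\Big\{\frac tL,\frac{a_it^2}d\Big\}\le J(t)\le\frac{t^2}d\sum_ia_i . \tag{5}
$$

Hence $t_*>0$. The ratio $J(t)/t$ is nondecreasing, since increasing $t$ increases each $\Lambda(t/s,a_is^2)$ and shrinks the range of $s$. Therefore

$$
J(t_*/2)<1,\qquad\text{and}\qquad J(3t_*)\ge3\ \text{ if }3t_*<1. \tag{6}
$$

## B Missing Proofs from Section 2

### B.1 Proof of Theorem 1

#### The randomizer

Since $\gamma(w+y)\le e^{-y^2/2}\gamma(w)$ for $w,y\ge0$, the variable $\alpha$ in Algorithm 1 satisfies

$$
\Pr[\alpha-m>y]\le e^{-y^2/2}\qquad(y\ge0). \tag{7}
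$$

For a unit vector $v$, conditionally on $W$ we can write

$$
\langle v,U\rangle=z\alpha+\sqrt{1-z^2}\,\xi,\qquad z=\langle v,W\rangle\in[-\tfrac12,\tfrac12], \tag{8}
$$

with $\xi$ independent of $\alpha$.

**Lemma 1.** *At any level $a\le a_i$, Algorithm 1 is $(\varepsilon_i/2)$-LDP. It satisfies $\mathbb EY=x$ and $\mathbb E\|Y\|^2\le Cd/a$. For every unit vector $v$,*

$$
|\langle v,Y\rangle|\le16|\langle v,x\rangle|+\frac{64}{\sqrt a}\big(\alpha-m+|\xi|\big). \tag{9}
$$

*If $a\le1$, then $Y-x$ has variance proxy $C/a$.*

*Proof.* If $\alpha$ were an unconditioned standard Gaussian, $U$ would be a standard Gaussian vector for each value of $W$. Conditioning on $\alpha\ge m$ multiplies probabilities by at most $1/\bar\Phi(m)$, and it has no effect on $U$ when $W=0$. So for every input and every measurable $E$,

$$
(1-q)\Pr[G\in E]\le\Pr[U\in E]\le\Big(1-q+\frac q{\bar\Phi(m)}\Big)\Pr[G\in E].
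$$

From $(m+y)^2/2\le m^2+y^2$ we get $\bar\Phi(m)\ge e^{-m^2}/3$. The ratio of the two bounds is thus at most $1+4qe^{m^2}\le e^{m^2+4q}$. Privacy follows because $m^2+4q\le(a+\sqrt a)/4\le\varepsilon_i/2$.

Unbiasedness follows from $\mathbb EU=q\,(\mathbb E\alpha)\,x/2$. Since $\mathbb E\alpha\ge\max\{m,\mathbb E|\xi|\}\ge\max\{\sqrt a,1\}/2$, the rescaling factor is at most $64/\sqrt a$. Together with (8), this gives (9). It also gives $\mathbb E\|Y\|^2\le C(\mathbb E\alpha^2+d)/a\le Cd/a$, using (7) and $a\le d$.

Finally, when $a\le1$, (7) and (9) show that the centered variable $\langle v,Y-x\rangle$ has subgaussian tails at scale $C/\sqrt a$. ∎

Each user runs Algorithm 1 at most twice, at levels at most $a_i$. The privacy claim of Theorem 1 follows by composition.

In Lemmas 2–7 we assume $t=3t_*<1$ and $M=d/L>1$. We write $m_i,\alpha_i,W_i$ for the quantities in user $i$'s run at level $\bar a_i$.

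#### Dividing the scales among users

**Lemma 2.** *The solutions in (3) exist. They satisfy $A\le d$, $s_0\ge t$ and $s_0^{-2}\le L$. For each $s\in\mathcal S$, we have $h_{is}=0$ unless $\bar a_is^2>1$, and*

$$
\sum_ih_{is}=d\,\psi(s),\qquad
h_{is}\le\frac{t\psi(s)}s\min\Big\{M,\ \bar a_is^2,\ \frac tse^{\bar a_is^2}\Big\},\qquad \frac{t\psi(s)}s\le1 . \tag{10}
$$

*Proof.* By (6), for all $s\in[t,1]$,

$$
\sum_i\min\{M,\Lambda(t/s,a_is^2)\}\ge3ds/t. \tag{11}
$$

At $s=t$ this reads $\sum_i\min\{M,a_it^2\}\ge3d$. So the continuous nondecreasing function $x\mapsto t^2\sum_i\min\{a_i,x\}$, which vanishes at $0$, is at least $3d$ at $x=\min\{M/t^2,d\}$. Hence $0<A<A'\le\min\{M/t^2,d\}$. This gives $s_0\ge t$ and $s_0^{-2}=A/M\le L$.

Next, (11) remains true with $\bar a_i$ in place of $a_i$. If $tsA'\ge M$, then by (4) every user with $a_i>A'$ contributes $M$ both before and after the replacement. If $tsA'<M$, then by (4) the new sum is at least $ts\sum_i\bar a_i=3ds/t$.

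Now let $s\in\mathcal S$. A user with $\bar a_is^2\le1$ has $\bar a_i\le s_0^{-2}\le A$, so $\bar a_i=\min\{a_i,A\}$. These users contribute at most $2ts\sum_i\min\{a_i,A\}=2ds/t$ in total. Therefore $\sum_ig_{is}\ge ds/t$, and so $h_{is}\le(t\psi(s)/s)\,g_{is}$. The claims follow from (4) and the definition of $\psi$. ∎

#### The expected tail score

For $|z|\le1/2$ and $x>0$, define

$$
\Delta_i(z,x)=\Pr\big[|z\alpha_i+\sqrt{1-z^2}\,\xi|>x\big]-\Pr[|\xi|>x].
$$

**Lemma 3.**

*(i) $\Delta_i(z,x)\ge0$.*

*(ii) If $2\le x\le m_i|z|$, then $\Delta_i(z,x)\ge1/4$.*

*(iii) If $\bar a_i\ge1$ and $x\ge\max\{2,4m_i|z|\}$, then $\Delta_i(z,x)\le C\bar a_iz^2e^{-x^2/16}$.*

*Proof.* Put $\sigma=\sqrt{1-z^2}\in[\sqrt3/2,1]$ and $\Gamma(w)=\Pr[|w+\sigma\xi|>x]$. The function $\Gamma$ is even and nondecreasing in $|w|$. Since $z\xi'+\sigma\xi$ is standard Gaussian,

$$
\Delta_i(z,x)=\mathbb E\Gamma(z\alpha_i)-\mathbb E\Gamma(z|\xi'|).
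$$

Part (i) holds because $\alpha_i$ stochastically dominates $|\xi'|$. In part (ii), the first probability in the definition of $\Delta_i$ is at least $1/2$, and the second is below $1/4$.

For (iii), we have $\Gamma''(w)=\sigma^{-2}\sum_\pm y_\pm\gamma(y_\pm)$, where $y_\pm=(x\pm w)/\sigma$. If $|w|\le x/2$, then $y_\pm\ge x/2$, so $\Gamma''(w)\le Ce^{-x^2/16}$. Since $\Gamma'(0)=0$ and $x\ge2$, for every $w$,

$$
\Gamma(w)-\Gamma(0)\le Cw^2e^{-x^2/16}+w^2\,\mathbf 1\{|w|>x/2\}.
$$

The event $|z|\alpha_i>x/2$ implies $|z|(\alpha_i-m_i)>x/4$, and hence $\alpha_i-m_i>x/2$. By (7), it has probability at most $e^{-x^2/8}$. Also $\mathbb E\alpha_i^4\le C\bar a_i^2$. Substituting $w=z\alpha_i$ and applying Cauchy–Schwarz gives

$$
\Delta_i(z,x)\le\mathbb E\Gamma(z\alpha_i)-\Gamma(0)\le C\bar a_iz^2e^{-x^2/16}.\qquad∎
$$

By Lemma 2, each $\chi_i$ is even, nondecreasing on $[0,\infty)$, $1$-Lipschitz, at most $\sqrt M$, and zero on $[-6,6]$. It vanishes identically unless $\bar a_i>1$. We also have $\chi_i^2/2\le\phi_i\le\chi_i^2$. On each of its linear pieces, $\chi_i$ agrees with one of the ramps in its definition. Hence, for almost every $x>0$,

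$$
0\le\phi_i'(x)\le2\chi_i(x)\chi_i'(x)\le2\max_{s\in\mathcal S}\frac{h_{is}}{\tau_{is}}\,\mathbf 1\{\tau_{is}\le x\le2\tau_{is}\}. \tag{12}
$$

For $|z|\le1/2$, define the expected score

$$
D_i(z)=\mathbb E\phi_i\big(z\alpha_i+\sqrt{1-z^2}\,\xi\big)-\mathbb E\phi_i(\xi)=\int_0^\infty\phi_i'(x)\Delta_i(z,x)\,dx. \tag{13}
$$

Then $D_i(0)=0$ and $0\le D_i\le M$. We extend $D_i$ to $\mathbb R$ by setting $D_i(z)=D_i(1/2)$ for $|z|>1/2$.

**Lemma 4.**

*(i) $\sum_i\mathbb E\chi_i(\xi)^4\le4d$.*

*(ii) Each $D_i$ is $\lambda_i$-Lipschitz, where $\sum_i\lambda_i^2\le Cd^2$.*

*(iii) For $|z|\le1/2$, we have $d\,\psi(z)\le C\big(d+\sum_iD_i(z)\big)$.*

*(iv) For $|z|\le1/2$, we have $\sum_iD_i(z)\le CdLz^2$.*

*Proof.* All sums over $s$ range over $\mathcal S$.

(i) By (10) and $\Pr[|\xi|>\tau_{is}]\le e^{-18\bar a_is^2}$,

$$
\mathbb E\chi_i(\xi)^4\le\sum_sh_{is}^2e^{-18\bar a_is^2}\le\sum_{s:\ \bar a_is^2>1}\frac{t^2}{s^2}\le\frac43t^2\bar a_i .
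$$

Now sum over $i$ and use (3).

(ii) The map $z\mapsto\sqrt{1-z^2}$ is $1$-Lipschitz on $[-\frac12,\frac12]$. If $\bar a_i>1$, then $\mathbb E\alpha_i+\mathbb E|\xi|\le C\sqrt{\bar a_i}$. Otherwise $D_i\equiv0$. By (12) we may therefore take $\lambda_i=C\max_sh_{is}/s$. Then (10) gives

$$
\sum_i\lambda_i^2\le C\sum_s\frac1{s^2}\sum_ih_{is}^2\le CMdt\sum_s\frac{\psi(s)^2}{s^3}=CMdt\sum_s\min\Big\{\frac s{s_0^4},\frac1{t^2s}\Big\}.
$$

The last sum is geometric on either side of $s=s_0^2/t$, so it is at most $4/(ts_0^2)$. Thus $\sum_i\lambda_i^2\le CMd/s_0^2=CAd\le Cd^2$.

(iii) If $|z|<24s_0$, then $\psi(z)\le24^2$ and the claim is immediate. Otherwise choose $s\in\mathcal S$ with $|z|/48<s\le|z|/24$. Then $m_i|z|\ge2\tau_{is}$ for all $i$. Since $\phi_i$ vanishes on $[0,2]$, Lemma 3(i)–(ii) and (13) give

$$
D_i(z)\ge\phi_i(m_i|z|)/4\ge h_{is}/8 .
$$

Summing, $\sum_iD_i(z)\ge d\psi(s)/8\ge d\psi(z)/(8\cdot48^2)$.

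(iv) By (12) and (13),

$$
\sum_iD_i(z)\le2\sum_s\sum_ih_{is}\sup_{x\ge\tau_{is}}\Delta_i(z,x).
$$

Since $\Delta_i\le1$, the scales $s<|z|$ contribute at most $2d\sum_{s<|z|}s^2/s_0^2\le Cdz^2/s_0^2$.

For $s\ge|z|$ and $h_{is}>0$, Lemma 3(iii) bounds the supremum by $C\bar a_iz^2e^{-2\bar a_is^2}$. By (10), we also have $h_{is}\le(t^2/s_0^2)e^{\bar a_is^2}$. These scales therefore contribute at most

$$
\frac{Ct^2z^2}{s_0^2}\sum_i\bar a_i\sum_{s:\ \bar a_is^2>1}e^{-\bar a_is^2}\le\frac{Cdz^2}{s_0^2}.
$$

The claim follows from $s_0^{-2}\le L$. ∎

#### Uniform concentration

**Lemma 5.** *Let $Z_i$ be independent random vectors. Let $f_i$ be $\lambda_i$-Lipschitz with $f_i(0)=0$ and $|f_i|\le M$, and suppose $\sum_i\lambda_i^2\mathbb E\|Z_i\|^2\le Cd^2$. With probability at least $1-\beta/5$, for all $v\in\mathcal V$,*

$$
\Big|\sum_i\big(f_i(\langle v,Z_i\rangle)-\mathbb Ef_i(\langle v,Z_i\rangle)\big)\Big|\le\frac1{2M}\sum_i\mathbb Ef_i(\langle v,Z_i\rangle)^2+C'd,
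$$

*where $C'$ depends only on $C$.*

*Proof.* Let $\kappa(v)=M^{-1}\sum_i\mathbb Ef_i(\langle v,Z_i\rangle)^2$. For each integer $j\ge0$, apply Facts 1 and 2 to $\{v\in\mathcal V:\kappa(v)\le2^jd\}$ with $x=L+j+3\le L(j+4)$. The failure probabilities sum to less than $\beta/5$. Since $ML=d$, the deviation on the $j$th set is at most

$$
C''d\Big(1+\sqrt{2^j(j+4)}+j+4\Big)\le2^{j-2}d+C'd .
$$

For a given $v$, take the least admissible $j$. It satisfies $2^jd\le\max\{d,2\kappa(v)\}$, which proves the claim. ∎

Below, $X\sim P$ and $\Sigma=\mathbb EXX^\top$, so $\operatorname{tr}\Sigma\le1$.

**Lemma 6.** *With probability at least $1-\beta/5$, for all $v\in\mathcal V$,*

$$
|\ell(v)-\langle v,\theta\rangle|\le Ct\big(1+\mathbb E\psi(\langle v,X\rangle)\big).
$$

*Proof.* We have $\sum_ic_i=d/t$ and $\sum_ic_i^2/\bar a_i\le t\sum_ic_i=d$. Lemma 1 then gives $\sum_ic_i^2\mathbb E\|Y_i\|^2\le Cd^2$. So Lemma 5 applies with $Z_i=Y_i$ and $f_i(y)=[c_iy]_M$.

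Let $\rho(y)=\min\{y^2/M,|y|\}$. Both $[y]_M^2/M$ and the clipping error $|y-[y]_M|$ are at most $\rho(y)$. Since $\mathbb EY_i=\theta$, on the event of Lemma 5,

$$
\frac dt\,|\ell(v)-\langle v,\theta\rangle|\le Cd+\frac32\sum_i\mathbb E\rho(c_i\langle v,Y_i\rangle).
$$

The function $\rho$ is nondecreasing in $|y|$ and satisfies $\rho(y+y')\le4\rho(y)+4\rho(y')$. Because $c_i\le tA$, it also satisfies $\rho(c_iz)\le tc_i\psi(z)$. By (7) and (9), the last sum is at most

$$
C\sum_itc_i\,\mathbb E\psi(\langle v,X\rangle)+\frac CM\sum_i\frac{c_i^2}{\bar a_i}\le Cd\big(1+\mathbb E\psi(\langle v,X\rangle)\big).\qquad∎
$$

**Lemma 7.** *With probability at least $1-2\beta/5$, for all $v\in\mathcal V$,*

$$
c\big(1+\mathbb E\psi(\langle v,X\rangle)\big)\le1+T(v)_+/d\le C\big(1+L\,v^\top\Sigma v\big).
$$

*Proof.* Let $D(v)=\sum_iD_i(\langle v,W_i\rangle)$. By (8), $D(v)=\mathbb E[T(v)\mid W_{1:n}]$. We compare $D(v)$ first with its mean and then with $T(v)$.

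*Sampling error.* Apply Lemma 5 with $Z_i=W_i$ and $f_i=D_i$, as permitted by Lemma 4(ii). Since $D_i^2\le MD_i$, with probability at least $1-\beta/5$,

$$
|D(v)-\mathbb ED(v)|\le\tfrac12\mathbb ED(v)+Cd\qquad\text{for all }v\in\mathcal V. \tag{14}
$$

*Privacy noise.* Condition on $W_{1:n}$, fix $v$, and put $u_i=\langle v,U_i\rangle$. All expectations in this step are conditional.

We can represent $\alpha_i$ as $R(\xi')$, where $\bar\Phi(R(x))=\bar\Phi(m_i)\bar\Phi(x)$. We have $R(x)\ge x$, and the Gaussian hazard rate $\gamma/\bar\Phi$ is increasing, so

$$
0\le R'(x)=\frac{\gamma(x)/\bar\Phi(x)}{\gamma(R(x))/\bar\Phi(R(x))}\le1 .
$$

By (8), $u_i$ is therefore distributed as a $1$-Lipschitz function of $(\xi',\xi)$.

Write $\phi_i(u_i)=F_1+F_2$, where $F_1=\min\{\chi_i(u_i),1\}^2$ and $F_2=(\chi_i(u_i)-1)_+^2$. Since $F_1\in[0,1]$ and $e^y\le1+y+y^2$ on $[-1,1]$,

$$
\log\mathbb Ee^{\lambda(F_1-\mathbb EF_1)}\le\lambda^2\,\mathbb EF_1^2\qquad(|\lambda|\le1).
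$$

The function $F_2$ is bounded and satisfies $\|\nabla F_2\|^2\le4F_2$. Fact 3 gives $\mathbb Ee^{\lambda(F_2-\mathbb EF_2)}\le\mathbb Ee^{5\lambda^2F_2}$. Taking $\lambda=1/10$ and using $\mathbb Ee^{F_2/20}\le(\mathbb Ee^{F_2/10})^{1/2}$, we obtain $\mathbb Ee^{F_2/10}\le e^{\mathbb EF_2/5}$. Jensen's inequality then yields

$$
\log\mathbb Ee^{\lambda(F_2-\mathbb EF_2)}\le50\lambda^2\log\mathbb Ee^{F_2/10}\le10\lambda^2\,\mathbb EF_2\qquad(|\lambda|\le1/10).
$$

Set $\omega_i=\min\{\chi_i,1\}^4+(\chi_i-1)_+^2$. By Cauchy–Schwarz,

$$
\log\mathbb Ee^{\lambda(\phi_i(u_i)-\mathbb E\phi_i(u_i))}\le20\lambda^2\,\mathbb E\omega_i(u_i)\qquad(|\lambda|\le1/20).
$$

We have $\omega_i\le\chi_i^4$, and $\omega_i'\le2\phi_i'$ almost everywhere on $(0,\infty)$. Since $\Delta_i\ge0$, the integral formula in (13), applied to $\omega_i$, gives

$$
\mathbb E\omega_i(u_i)\le\mathbb E\chi_i(\xi)^4+2D_i(\langle v,W_i\rangle).
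$$

By independence and Lemma 4(i), it follows that $\log\mathbb Ee^{\lambda(T(v)-D(v))}\le20\lambda^2(4d+2D(v))$. Chernoff's bound with $\lambda=\pm1/80$ gives

$$
\Pr\big[|T(v)-D(v)|>\tfrac12D(v)+d+80x\big]\le2e^{-x}.
$$

The size of $\mathcal V$ is at most the number of integer vectors of squared norm at most $9d$. Hence $|\mathcal V|\le e^{9d}\big(\sum_{j\in\mathbb Z}e^{-j^2}\big)^d\le e^{10d}$. Take $x=10d+\log(10/\beta)$, which is at most $Cd$ because $L<d$. With probability at least $1-\beta/5$,

$$
|T(v)-D(v)|\le\tfrac12D(v)+Cd\qquad\text{for all }v\in\mathcal V. \tag{15}
$$

*Both errors.* On (14) and (15), we have $d+T(v)_+\asymp d+\mathbb ED(v)$. Every user with $D_i\not\equiv0$ has $\bar a_i>1$, and so uses $q=1/16$. Therefore

$$
\mathbb ED(v)=\frac1{16}\,\mathbb E\sum_iD_i\big(\langle v,X\rangle/2\big).
$$

The lemma follows from Lemma 4(iii)–(iv) and $\psi(z)\le4\psi(z/2)$. ∎

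#### Completing the proof

If Algorithm 2 stops at step 1, its squared error is at most $1\le9\min\{1,t_*^2+L/B\}$. Otherwise $t_*^2+L/B<1$, and it suffices to prove the bound $C(t_*^2+L/B)$.

*The weighted average.* Put $w_i=b_i/B$, so that $\sum_iw_i^2\le\sum_iw_i^2/b_i=1/B$. Write

$$
\tilde\theta-\theta=\sum_iw_i(X_i-\theta)+\sum_iw_i(Y_i'-X_i).
$$

The norm of the first sum has mean at most $B^{-1/2}$ and bounded differences $2w_i$. By McDiarmid's inequality, it is at most $C\sqrt{L/B}$ with probability at least $1-\beta/5$.

Conditionally on the data and on any reports from step 3, the second sum has variance proxy $C/B$, by Lemma 1. So Fact 4 applies to any subspace $H$ determined by those reports. With probability at least $1-2\beta/5$,

$$
\|\Pi_H(\tilde\theta-\theta)\|^2\le C(\dim H+L)/B. \tag{16}
$$

If $L\ge d$, the choice $H=\mathbb R^d$ finishes the proof.

*The confidence set.* Suppose $L<d$, and work on the events of Lemmas 6 and 7. If $C_1$ is large enough, then $\theta\in K$. Moreover, every $y\in K$ satisfies

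$$
|\langle v,y-\theta\rangle|\le Ct(1+L\,v^\top\Sigma v) \tag{17}
$$

for all $v\in\mathcal V$.

We extend (17) to an arbitrary unit vector $v$. Round its coordinates independently and without bias to adjacent multiples of $1/(2\sqrt d)$, and call the result $w$. Then $\|w-v\|\le1/2$, so $w/\|w\|\in\mathcal V$. Also $\mathbb Ew=v$ and $\mathbb Ew^\top\Sigma w\le v^\top\Sigma v+1/(16d)$. Since $\frac12\le\|w\|\le\frac32$ and $L<d$,

$$
|\langle v,y-\theta\rangle|\le\mathbb E|\langle w,y-\theta\rangle|\le Ct(1+L\,\mathbb Ew^\top\Sigma w)\le Ct(1+L\,v^\top\Sigma v).
$$

Let $H_0$ be spanned by the top $\lceil L\rceil$ eigenvectors of $\Sigma$. Every unit vector $v\perp H_0$ has $v^\top\Sigma v\le1/L$. Thus $\Pi_{H_0^\perp}K$ has diameter at most $Ct$. Replacing $H_0$ by its nearest member of $\mathcal H$ adds at most $2t$ to this diameter. The subspace $H$ chosen in step 6 therefore satisfies $\|\Pi_{H^\perp}(y_0-\theta)\|\le Ct$.

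Combining this with (16) gives $\|\hat\theta-\theta\|^2\le C(t^2+L/B)$. The total failure probability is at most $\beta/5+2\beta/5+2\beta/5=\beta$. ∎

### B.2 Proof of Theorem 2

For $p,s\in(0,1)$ and $v\in\{\pm1\}^d$, let $P_v^{p,s}$ be the law of $x/\sqrt d$, where $x\sim(1-p)\mu+p\mu_{s,v}$. It is supported on the unit sphere and has mean $psv/\sqrt d$.

**Lemma 8.** *Let $V\sim\mu$ and $X\sim P_V^{p,s}$, and let $Z$ be the output of an $\varepsilon_i$-LDP channel on $X$. Then $I(V;Z)\le p\,\Lambda(p,2a_is^2)$.*

*Proof.* Identify $X$ with its vertex $x$, whose marginal law is $\mu$. Let $\nu$ be the marginal law of $Z$. Let $f_z(x)$ be the density at $z$, with respect to $\nu$, of the output on input $x$. For $\nu$-almost every $z$,

$$
\mathbb E_\mu f_z=1,\qquad e^{-\varepsilon_i}\le f_z\le\min\{e^{\varepsilon_i},2^d\}.
$$

Fix such a $z$, and put $F=\mathsf T_sf_z$ and $g=1-p+pF$. Then $g(v)$ is the density of $Z$ at $z$ given $V=v$. So $I(V;Z)$ is the $\nu$-average of $\mathbb E_\mu[g\log g]$.

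Both $F$ and $g$ have mean one under $\mu$. Jensen's inequality, applied under $\mu$ and under $F\mu$, gives

$$
\mathbb E_\mu[g\log g]=(1-p)\,\mathbb E_\mu\log g+p\,\mathbb E_\mu[F\log g]\le p\log\mathbb E_\mu[Fg]=p\log\big(1+p(\mathbb E_\mu F^2-1)\big).
$$

It remains to show that $\mathbb E_\mu F^2\le e^{2a_is^2}$.

If $\varepsilon_i\ge1$, then $f_z\le e^{a_i}$, so $\mathbb E_\mu f_z^{1+s^2}\le e^{a_is^2}$. The first part of Fact 5 gives the claim.

If $\varepsilon_i<1$, the range and mean of $f_z$ imply $\operatorname{Var}f_z\le(e^{\varepsilon_i}-1)(1-e^{-\varepsilon_i})\le2\varepsilon_i^2=2a_i$. The second part of Fact 5 gives $\mathbb E_\mu F^2\le1+2a_is^2$. ∎

**The term $t_*^2$.** Let $t=t_*/2$, so that $J(t)<1$. Take a minimizing $s$ in (2) and put $p=t/s$. Let $\mathcal I$ be the set of users for whom the inner minimum equals $1/L$. Then

$$
p\,|\mathcal I|<L,\qquad\sum_{i\notin\mathcal I}p\,\Lambda(p,a_is^2)<d .
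$$

Set $p'=p/200$, $s'=s/\sqrt2$ and $u=p's'=t/(200\sqrt2)$. Draw $V\sim\mu$, and draw the data i.i.d. from $P_V^{p',s'}$. The mean is $\theta=uV/\sqrt d$.

Let $\mathcal E$ be the event that all users in $\mathcal I$ draw from the uniform component. It is independent of $V$ and of the shared seed, and

$$
\Pr[\mathcal E]=(1-p')^{|\mathcal I|}\ge e^{-2p'|\mathcal I|}\ge\beta^{1/100}.
$$

Work conditionally on $\mathcal E$. Given $V$ and the seed, the reports are independent, and the laws of those in $\mathcal I$ do not depend on $V$. Applying subadditivity of mutual information and Lemma 8 for each value of the seed, we get

$$
I(V;\hat\theta)\le\sum_{i\notin\mathcal I}p'\Lambda(p',a_is^2)<d/200. \tag{18}
$$

Let $\hat V$ be the sign vector of $\hat\theta$, with ties broken arbitrarily. Let $\pi$ be the probability that $\hat V$ and $V$ differ in fewer than $d/4$ coordinates. Under the product of their marginals, this event has probability $\pi_0\le\min\{1/2,e^{-d/8}\}$, by symmetry and Hoeffding's inequality.

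Suppose $\pi\ge2/3$. By data processing, $I(V;\hat\theta)$ is at least the binary relative entropy $\mathrm{kl}(\pi\|\pi_0)$. Pinsker's inequality and the bound $\mathrm{kl}(\pi\|\pi_0)\ge\pi\log(1/\pi_0)-\log2$ then give

$$
I(V;\hat\theta)\ge\max\Big\{\frac1{18},\ \frac d{12}-\log2\Big\}\ge\frac d{180}.
$$

This contradicts (18), so $\pi<2/3$.

Each wrong sign contributes at least $u^2/d$ to the squared error. Removing the conditioning, and using $\beta\le1/4$,

$$
\Pr\big[\|\hat\theta-\theta\|^2\ge u^2/4\big]>\tfrac13\beta^{1/100}>\beta .
$$

The same inequality holds for some fixed value of $V$. Hence $\mathcal M\ge ct_*^2$.

**The term $L/B$.** Let $u^2=\min\{1/4,L/(10B)\}$. Let $P_\pm$ be the distributions on $\{\pm e_1\}$ with means $\pm ue_1$.

Fix the seed and a user $i$. Relative to the average of the two output laws, the outputs on $\pm e_1$ have densities $1\pm\eta$, where $|\eta|\le\tanh(\varepsilon_i/2)\le\sqrt{b_i}$. Under $P_\pm$ the densities are $1\pm u\eta$. Their Hellinger affinity is thus at least $\sqrt{1-u^2b_i}$.

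Multiplying over users and averaging over the seed, the affinity $\varrho$ of the two transcripts satisfies

$$
\varrho^2\ge\prod_i(1-u^2b_i)\ge e^{-2u^2B}\ge\beta^{1/5}>4\beta(1-\beta).
$$

The last inequality holds because $4\beta^{4/5}(1-\beta)$ increases on $(0,1/4]$ and equals $3\cdot4^{-4/5}<1$ at $1/4$. The total variation distance is therefore at most $\sqrt{1-\varrho^2}<1-2\beta$.

The events $\{\|\hat\theta\mp ue_1\|<u\}$ are disjoint, so they cannot both have probability at least $1-\beta$ under their respective distributions. Hence $\mathcal M\ge u^2$. Taking the larger of the two lower bounds proves the theorem. ∎

## C Missing Proofs from Section 3

### C.1 Proof of Theorem 3

By Theorems 1 and 2, $\mathcal M\asymp\min\{1,t_*^2+L/B\}$. The upper bound in (5) gives $t_*^2\ge\min\{1,d/\sum_ia_i\}$. This proves the lower bounds in (a) and (b).

(a) If $a_i\le1$ and $t\le1$, then $\min\{t/L,a_it^2/d\}\ge a_it^2/(d+L)$. So (5) gives $t_*^2\le(d+L)/\sum_i\varepsilon_i^2$.

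(b) By (5), $t_*^2\le\max\{L^2/n^2,\ d/(na_1)\}$. The claim follows since $\min\{1,L^2/n^2\}\le L/n\le L/B$.

(c) Here $B=N+S$. Put $\zeta=1/N+L^2/N^2$. Keeping only the private users in (5) gives $t_*^2\le(d+L)/S$. Keeping only the public users gives $t_*^2\le\zeta$. If $S\ge N$, these bounds imply $t_*^2\le\min\{d/S,\zeta\}+2L/B$. If $S<N$, they imply $t_*^2\le\min\{1,\zeta\}\le2L/N\le4L/B$. This proves the upper bound.

For the lower bound, the choices $s=t$ and $s=1$ in (2) give

$$
J(t)\le N\min\{t^2,t/L\}+2St^2/d .
$$

If $J(t)\ge1$, then one of the two terms is at least $1/2$. Hence $t_*^2\ge c\min\{1,d/S,\zeta\}$. ∎

### C.2 Proof of Theorem 4

Both values of $\mathcal M$ follow from Theorem 3(c). In part (a), $\sum_ia_i\ge k^3$ and $B\ge k^2$, which gives the stated comparison.

For part (b), let $P$ be uniform on $\{\pm e_1\}$, so that $\theta=0$. On a unit input $x$, the hemisphere randomizer outputs a uniform point from one of the two hemispheres determined by $x$, on a sphere of fixed radius $R$. Unbiasedness forces $R\ge\sqrt d$, since $1=\mathbb E\langle Y,x\rangle\le R/\sqrt d$. Under $P$, all reports are independent and symmetric, and their norms are deterministic.

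Any weighted sum $Z$ of such vectors satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. The Paley–Zygmund inequality gives

$$
\Pr\big[\|Z\|^2\ge\tfrac14\mathbb E\|Z\|^2\big]\ge3/16. \tag{19}
$$

Write the estimator as $Z_1+Z_2$, where $Z_1$ is the public part and $Z_2$ is the private part. By symmetry, for $j=1,2$ and every $y$,

$$
\Pr[\|Z_1+Z_2\|\ge y]\ge\tfrac12\Pr[\|Z_j\|\ge y].
$$

Suppose first that the private users have total weight at least $1/2$. By Cauchy–Schwarz, $\mathbb E\|Z_2\|^2\ge d/(4k^3)=1/(4k)$. By (19), the squared error is at least $1/(16k)$ with probability at least $3/32>e^{-k}$.

Otherwise the public users have total weight at least $1/2$. Split them into $\lceil k/4\rceil$ blocks of size at most $4k$. By (19) and symmetry, a block of total weight $w$ contributes at least $w/(4\sqrt k)$ in the direction $e_1$ with probability at least $3/32$. The blocks are independent, so $\|Z_1\|\ge1/(8\sqrt k)$ with probability at least $(3/32)^{\lceil k/4\rceil}$. For large $k$ this exceeds $2e^{-k}$, so the squared error is at least $1/(64k)$ with probability greater than $\beta$. ∎
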